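# A short convergence proof for a smoothing approach to the Euclidean κ-centrum location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Chen proposed a smoothing algorithm for the single-facility Euclidean κ-centrum location problem with positive weights. Their main theorem says that the generated sequence converges to the optimal location whenever that location is unique. We prove this theorem from one factorization of the exponential of the smoothed objective, followed by the Bolzano–Weierstrass theorem. The proof uses no derivatives, convexity or duality, and no reformulation through the plus function. It also allows the subproblems to be solved with errors in objective value that tend to zero.

*Keywords:* Euclidean κ-centrum problem; Smoothing function; Global convergence; Elementary proof

## 1. Introduction

Let $a_1,\ldots,a_m\in\mathbb R^n$ be existing facilities with weights $\omega_1,\ldots,\omega_m>0$, and let $\kappa\in\{1,\ldots,m\}$. Put $f_i(x)=\omega_i\|x-a_i\|$. The Euclidean κ-centrum problem is

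$$
\min_{x\in\mathbb R^n}\ \Phi_\kappa(x):=\sum_{l=1}^{\kappa}f_{[l]}(x), \tag{1}
$$

where $f_{[l]}(x)$ is the $l$th largest of $f_1(x),\ldots,f_m(x)$. The criterion goes back to Slater [11]. It gives the center problem for $\kappa=1$ and the median problem for $\kappa=m$.

Pan and Chen [7] approach (1) through the formula

$$
\Phi_\kappa(x)=\min_{w\in\mathbb R}\Big\{\kappa w+\sum_{i=1}^m\max\{0,f_i(x)-w\}\Big\}, \tag{2}
$$

which is also found in Ogryczak and Tamir [6] and, for the conditional value-at-risk, in Rockafellar and Uryasev [9]. They smooth both the plus function $\max\{0,t\}$ and the distances, and minimize the result for a decreasing sequence of smoothing parameters. Their Theorem 1 asserts convergence when (1) has a unique solution. Its proof passes to the limit in the first-order conditions and uses the subdifferential of $\Phi_\kappa$.

Shorter arguments can be assembled from work on related problems. Pang and Leyffer [8, Section 6], Soma and Yoshida [12, Section 3.2.1], and Milz and Surowiec [5] combine formulas of type (2) with a uniform estimate for the smoothed plus function. Another approach regularizes the dual linear program [4,10,14]. Smooth approximations of such sums are also studied by Todd [13].

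The purpose of this paper is to prove the convergence theorem without (2) or its dual. The usual estimate treats each smoothed term according to the *sign* of its argument. This leaves a nonsmooth minimization over $w$, which must then be solved by (2). We treat each term according to its *rank*. The term $\kappa w$ then cancels identically, and the original sum of the κ largest terms appears at once.

Section 2 gives the factorization and Section 3 proves the theorem. Neither section relies on a cited result. Section 4 compares the proof with the earlier arguments, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, a subscript $[l]$ selects the $l$th largest member of a list counted with multiplicity, and an empty product equals 1.

## 2. Smooth approximation

For $\varepsilon\geqslant0$, let

$$
f_i(x,\varepsilon)=\omega_i\sqrt{\|x-a_i\|^2+\varepsilon^2},\qquad i=1,\ldots,m.
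$$

For $\varepsilon>0$, the smoothed objective of [7] is

$$
\Phi(w,x,\varepsilon)=\kappa w+\varepsilon\sum_{i=1}^m\ln\Big(1+e^{(f_i(x,\varepsilon)-w)/\varepsilon}\Big). \tag{3}
$$

It combines the hyperboloid approximation [2] with the neural networks smoothing function [1]. We compare it with

$$
\Phi_\kappa(x,\varepsilon):=\sum_{l=1}^{\kappa}f_{[l]}(x,\varepsilon)=\max_{|S|=\kappa}\sum_{i\in S}f_i(x,\varepsilon),
$$

where $S$ ranges over subsets of $\{1,\ldots,m\}$. The last expression shows that this function is continuous in $(x,\varepsilon)$ and that

$$
\Phi_\kappa(x,\varepsilon)\geqslant\Phi_\kappa(x,0)=\Phi_\kappa(x)\geqslant\omega_1\|x-a_1\|. \tag{4}
$$

**Lemma 1.** *Let $x\in\mathbb R^n$ and $\varepsilon>0$. Then*

(i) *$\Phi(w,x,\varepsilon)\geqslant\Phi_\kappa(x,\varepsilon)$ for every $w\in\mathbb R$;*

(ii) *$\Phi(w,x,\varepsilon)\leqslant\Phi_\kappa(x,\varepsilon)+m\varepsilon\ln2$ for $w=f_{[\kappa]}(x,\varepsilon)$.*

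**Proof.** Put $z=e^{w/\varepsilon}$ and $u_l=e^{f_{[l]}(x,\varepsilon)/\varepsilon}$, so that $u_1\geqslant\cdots\geqslant u_m$. Since $z(1+u_l/z)=u_l(1+z/u_l)$,

$$
e^{\Phi(w,x,\varepsilon)/\varepsilon}
=z^\kappa\prod_{l=1}^m\Big(1+\frac{u_l}{z}\Big)
=u_1\cdots u_\kappa\prod_{l\leqslant\kappa}\Big(1+\frac{z}{u_l}\Big)\prod_{l>\kappa}\Big(1+\frac{u_l}{z}\Big). \tag{5}
$$

On the right, $u_1\cdots u_\kappa=e^{\Phi_\kappa(x,\varepsilon)/\varepsilon}$. Each of the other $m$ factors is at least 1, and is at most 2 when $z=u_\kappa$. Taking logarithms gives both claims. □

## 3. Algorithm based on the smooth approximation

We state the algorithm with tolerances $\delta_k$. The choice $\delta_k\equiv0$ is Algorithm 1 of [7], whose starting points for the inner solver play no role in the analysis.

**Algorithm 1.** Choose $\sigma\in(0,1)$, $\varepsilon_0>0$, and numbers $\delta_k\geqslant0$ with $\delta_k\to0$.

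**For** $k=0,1,2,\ldots$ **do**

1. Find $(w^k,x^k)$ such that
$$
\Phi(w^k,x^k,\varepsilon_k)\leqslant\Phi(w,x,\varepsilon_k)+\delta_k\quad\text{for all }(w,x)\in\mathbb R\times\mathbb R^n. \tag{6}
$$
2. Put $\varepsilon_{k+1}=\sigma\varepsilon_k$.

**End**

The following statement contains both Theorem 1 and Lemma 3 of [7].

**Theorem 1.** *Every sequence $\{x^k\}$ produced by Algorithm 1 is bounded, and each of its limit points solves (1). In particular, if (1) has a unique solution $x^*$, then $x^k\to x^*$.*

**Proof.** Fix any $y\in\mathbb R^n$. Using (4) with Lemma 1(i), then (6), and then Lemma 1(ii), we get

$$
\begin{aligned}
\Phi_\kappa(x^k)&\leqslant\Phi(w^k,x^k,\varepsilon_k)\\
&\leqslant\Phi\big(f_{[\kappa]}(y,\varepsilon_k),y,\varepsilon_k\big)+\delta_k\\
&\leqslant\Phi_\kappa(y,\varepsilon_k)+m\varepsilon_k\ln2+\delta_k.
\end{aligned} \tag{7}
$$

The last expression tends to $\Phi_\kappa(y)$. Hence $\{x^k\}$ is bounded by (4), and every limit point $\bar x$ satisfies $\Phi_\kappa(\bar x)\leqslant\Phi_\kappa(y)$ by continuity. As $y$ is arbitrary, $\bar x$ solves (1). If $x^*$ is the only solution, then it is the only limit point of the bounded sequence $\{x^k\}$, so $x^k\to x^*$. □

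The two remarks below are not needed for the theorem.

**Remark 1.** The factorization also shows when Step 1 can be carried out. This is always possible for $\delta_k>0$, because $\Phi\geqslant0$. For $\delta_k=0$ it is possible exactly when $\kappa<m$.

Indeed, let $\kappa<m$. Since every $u_l\geqslant1$, the middle expression in (5) is at least $z^\kappa$ and the right one is at least $1/z$. Together with (4) and Lemma 1(i), this gives

$$
\Phi(w,x,\varepsilon)\geqslant\max\{\kappa w,\,-w,\,\omega_1\|x-a_1\|\}.
$$

Thus the continuous function $\Phi(\cdot,\cdot,\varepsilon)$ has bounded level sets and attains its minimum. If $\kappa=m$, then (5) equals $\prod_l(u_l+z)$. This is strictly increasing in $z>0$, so no minimizer exists. The exact algorithm of [7] is therefore undefined for the median problem, and Theorem 1 covers that case through positive tolerances.

**Remark 2.** Take $y$ in (7) to be a solution of (1). Since $f_i(y,\varepsilon)\leqslant f_i(y)+\omega_i\varepsilon$, we obtain, without assuming uniqueness,

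$$
0\leqslant\Phi_\kappa(x^k)-\min_x\Phi_\kappa(x)\leqslant\big(\kappa\max_i\omega_i+m\ln2\big)\varepsilon_0\sigma^k+\delta_k.
$$

## 4. Comparison with earlier arguments

The proof in [7] derives (2) by linear programming duality and establishes monotonicity in $\varepsilon$ by differentiation. It then uses a uniform error bound, a subdifferential formula, limits of multipliers, and a case analysis of the inactive indices. Lemma 1 and the chain (7) replace all of these steps.

This also avoids a difficulty with ties in the subdifferential formula [7, Eq. (16)]. Take $n=1$, $\kappa=2$, $(a_1,a_2,a_3)=(1,1,-1)$ and $(\omega_1,\omega_2,\omega_3)=(2,1,1)$. At $x=0$ that formula admits the multipliers $(0,1,1)$, and so yields the subgradient 0. However, $\Phi_\kappa(x)=3-2x+|x|$ near 0, so 0 is not a minimizer. In (5), ties need no separate treatment.

The simplest earlier route known to us is to adapt [5,8,12] to problem (1). Written out in full, it has three parts:

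- (a) prove the minimization formula (2);
- (b) prove $0\leqslant\varepsilon\ln(1+e^{t/\varepsilon})-\max\{0,t\}\leqslant\varepsilon\ln2$, and sum over the $m$ terms;
- (c) account for the smoothing of the distances, compare minimizers, and apply compactness.

Part (b) rests on the familiar identity $1+e^s=e^s(1+e^{-s})$, applied to the terms with $s\geqslant0$. Equation (5) applies the same identity to the κ largest terms. It costs no more than (b), and it makes (a) unnecessary. The saving over this route is thus one of its two preparatory lemmas, along with the intermediate nonsmooth problem.

The dual route of [4,10,14] needs more preparation when applied to (3). It requires a linear programming description of $\Phi_\kappa$, a bound on the binary entropy, and a duality argument identifying the regularized maximum with $\inf_w\Phi(w,x,\varepsilon)$.

We claim no novelty for the estimate in Lemma 1, which also follows from (a) and (b). The choice of the κth largest value as threshold comes from [6,9]. Exponentiating is the customary way to bound the log-sum-exp function. The comparison with a fixed point $y$ in (7) is the classical argument for penalty and barrier methods [3]. Our contribution is the direct derivation by rank in (5) and the shorter complete proof that results.

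## 5. Conclusions

We have proved the convergence theorem of Pan and Chen under its original hypotheses of positive weights and a unique optimal location, using one product identity and one chain of inequalities. Without uniqueness, the same proof shows that the iterates are bounded and that all their limit points are optimal. It permits subproblem errors that tend to zero in objective value, and so includes the case $\kappa=m$, where exact subproblem solutions do not exist.
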